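# Limits of Sample Stacking in Flow-based Causal Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EVCD method for bivariate causal discovery concatenates $k$ independent cause-effect pairs into one input of a normalizing flow. This stacking is meant to add expressive power while preserving the guarantee for the causal score. We prove limits on both counts. For every density on $[0,1]$, the least per-sample Kullback–Leibler error of an $L$-Lipschitz generator with Gaussian input lies between $\Gamma(L)$ and $(1+1/L)\Gamma(L)$, where $\Gamma$ is an explicit integral independent of $k$. Stacking therefore removes at most a fraction $1/(L+1)$ of the error. For pairs with a Lipschitz mechanism, the same comparison holds once the unstacked Lipschitz budget is multiplied by the mechanism's constant. We also construct a model that satisfies the EVCD assumptions for which, at every sufficiently small noise level, the exact score is right for $k=1$ and wrong for every $k\ge2$.**

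## I. Introduction

Ren, Yin, Sun and Li [13] infer the causal direction between two variables from the expected variance of their conditional density values (EVCD), computed from a fitted flow. Like the regression error criterion [2], their score is justified in the limit of small noise. Their Section III-C proposes to feed several independent pairs to the flow at once, and their experiments use five. They expect a better model from this, and state that their theory carries over. This paper asks how much stacking can improve the method.

A gain is plausible. A Lipschitz generator must waste mass in the valleys between modes, and one that produces many samples together might cross many valleys in the same thin layer of latent space.

Earlier lower bounds leave room for such a saving. Those in [14, 15, 17] examine a single region or cut. Applied to one coordinate of a stack, they do not grow with $k$. The bounds for $m$ separated, balanced modes [10, 16] grow like $\sqrt{\log m}/L$. A stack of two-mode samples has $m=2^k$, so they give only order $1/(L\sqrt k)$ per sample. Recent isoperimetric theorems [18–20] control averages under the model, whereas the stacked data may occupy an exponentially small part of the model's mass.

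We obtain three results.

- For any density on $[0,1]$, we determine the best per-sample error of $L$-Lipschitz generators within a factor $1+1/L$, for all stack sizes and with no restriction on latent dimension.
- For pairs with a $\Lambda$-Lipschitz mechanism and $L\ge1$, an explicit unstacked $\Lambda L$-Lipschitz generator matches every stacked $L$-Lipschitz generator up to the same factor.
- The assumptions of [13] on a pair do not suffice for the stacked score. We give a counterexample and the exact additional condition under which all stack sizes work.

## II. Preliminaries

### A. Flow-based Model

Let $\gamma_n$ be the standard Gaussian law on $\mathbb R^n$, and $\Phi$ the distribution function of $\gamma_1$. A generator $g$ defines the model $g_\#\gamma_n$, the law of $g(Z)$ for $Z\sim\gamma_n$. For a normalizing flow $f$, the generator is $f^{-1}$. Maximum likelihood on stacks drawn from $P$ targets $\mathrm{KL}(P^{\otimes k}\|g_\#\gamma_n)$.

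The nuclear norm $\|\cdot\|_*$ is the sum of the singular values. For a square-integrable random vector $X\in\mathbb R^m$, put
$$M(X)=\sup\mathbb E\langle X,G\rangle ,$$
where the supremum is over couplings of $X$ with $G\sim\gamma_m$.

### B. Bivariate Causal Discovery

The variance of conditional density values is
$$\mathrm{Vcd}[Y|x]=\int p(y|x)^3dy-\Big(\int p(y|x)^2dy\Big)^2 .$$
EVCD reports $X\to Y$ when $\mathbb E\,\mathrm{Vcd}[Y|X]<\mathbb E\,\mathrm{Vcd}[X|Y]$.

For a cause $C$ and an effect $E$, set
$$A=\mathbb E\int p(e|C)^3de,\qquad B=\mathbb E\Big(\int p(e|C)^2de\Big)^2 .$$
Define $A',B'$ by exchanging $C$ and $E$. The stacked rule treats $(C_1,\dots,C_k)$ and $(E_1,\dots,E_k)$ as its two variables. By independence, its causal and anticausal scores are
$$S_k=A^k-B^k,\qquad S_k'=A'^k-B'^k. \tag{1}$$
It is right when $S_k<S_k'$.

## III. Limits of Stacking

*Definition 1:* For a law $P$ on $\mathbb R^d$, the per-sample error is
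$$D_k(P;L)=\inf\frac1k\,\mathrm{KL}(P^{\otimes k}\|g_\#\gamma_n).$$
The infimum is over all $n$ and all $g:\mathbb R^n\to\mathbb R^{dk}$ that are $L$-Lipschitz for the Euclidean norms.

Products of generators show that $D_k\le D_1$.

*Definition 2:* Let $p$ be a density on $[0,1]$ with distribution function $F$. Put $J=\Phi'\circ\Phi^{-1}\circ F$, with $J=0$ where $F\in\{0,1\}$. The valley cost of $p$ is
$$\Gamma(L)=\int_{\{p<J/L\}}\Big(\frac JL-p-p\log\frac{J}{Lp}\Big)dx . \tag{2}$$
The last term is zero where $p=0$.

### A. Assumptions

For the approximation results, we use:

1) The cause has a density $p$ on $[0,1]$. No regularity is required.

2) $E=m(C,Z')$, where $Z'\sim\gamma_1$ is independent of $C$ and $(c,z)\mapsto(c,m(c,z))$ is $\Lambda$-Lipschitz on $[0,1]\times\mathbb R$.

Assumption 2 is needed only for the upper bound on pairs. It covers $E=\phi(C)+\alpha N$ when $\phi$ is Lipschitz and $N$ is independent of $C$, supported on an interval, with density bounded below there. In that case $\Lambda$ stays bounded as $\alpha\to0$.

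The *EVCD assumptions* are those of [13]. The effect is $E=\phi(C)+\alpha N$, rescaled to $[0,1]$. The variables $C$ and $N$ have compact support and may be dependent. The function $\phi$ is an increasing, twice differentiable bijection of $[0,1]$. Finally, $\phi'(c)$ and $\mathrm{Vcd}[N|c]p(c)$ are uncorrelated under Lebesgue measure on $[0,1]$.

### B. Theory

We start from a known inequality.

*Lemma 1:* If $h:\mathbb R^n\to\mathbb R^m$ is bounded and locally Lipschitz, and $Z\sim\gamma_n$, then $M(h(Z))\le\mathbb E\|\nabla h(Z)\|_*$.

This is the minimizing property of Brenier maps in [18], and we claim no novelty for it. Appendix II includes a proof for completeness. The new step turns it into a likelihood bound that is linear in $k$.

*Lemma 2:* Let $p$ be a density on $[0,1]$, let $g:\mathbb R^n\to\mathbb R^k$ be $L$-Lipschitz, and let $\lambda:\mathbb R\to[0,1)$ be continuous with compact support. Then
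$$\mathrm{KL}(p^{\otimes k}\|g_\#\gamma_n)\ge k\int_0^1\Big(\frac{\lambda J}{L}+p\log(1-\lambda)\Big)dx . \tag{3}$$

Optimizing $\lambda$ gives a bound that an unstacked flow nearly attains.

*Theorem 1:* For every density $p$ on $[0,1]$, every $L>0$ and every $k\ge1$,
$$\Gamma(L)\le D_k(p;L)\le D_1(p;L)\le\Big(1+\frac1L\Big)\Gamma(L).$$

*Corollary 1:* Let $P$ be the law of $(C,E)$. Under assumption 1, $D_k(P;L)\ge\Gamma(L)$ for all $k$. If assumption 2 also holds and $L\ge1$, then
$$D_1(P;\Lambda L)\le\Big(1+\frac1L\Big)\Gamma(L)\le\Big(1+\frac1L\Big)\inf_kD_k(P;L).$$

The second theorem concerns the score computed from the true densities.

*Theorem 2:*

(a) There is a model satisfying the EVCD assumptions such that, for all sufficiently small $\alpha>0$, we have $S_1<S_1'$ and $S_k>S_k'$ for every $k\ge2$.

(b) For any pair with $A,A'<\infty$ and $0<S_1<S_1'$, the stacked rule is right for every $k$ if and only if $A'\ge A$.

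These statements are proved in Appendix I.

### C. A Nearly Optimal Flow without Stacking

The upper bound comes from the following construction on the interval $\{0<F<1\}$. It is exact Gaussianization with the slope raised to $1/L$ wherever it falls below that value.

**Algorithm 1** Clipped Gaussianization

1. Set $f_0=\Phi^{-1}\circ F$ and $\lambda_*=(1-Lp/J)_+$.
2. Choose $r$ with $r'=\lambda_*/L$ and $\mathbb E\,r(C)=0$.
3. Set $f=f_0+r$ and $g_1=f^{-1}$.
4. Return $g_1$ for a scalar, or $(z_1,z_2)\mapsto\big(g_1(z_1),m(g_1(z_1),z_2)\big)$ for a pair.

### D. General Remarks

The lower bounds need $g$ to be $L$-Lipschitz only on the preimage of the data support. Kirszbraun's theorem extends that restriction with the same constant, and the extension can only add model mass on the support. For compactly supported data, the bounds thus cover the affine coupling flows [6] used in [13], which need not be globally Lipschitz.

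Theorem 1 does not follow from the usual dimension-free inequalities. An $L$-Lipschitz image of a Gaussian satisfies a logarithmic Sobolev inequality with constant $L^2$. Let $p$ be uniform on $[0,\frac13]\cup[\frac23,1]$, and let $q=(1-\varepsilon)p+\varepsilon$ on $[0,1]$. By bounded perturbation [8] and tensorization, $q^{\otimes k}$ satisfies that inequality for large $L$ and a suitable $\varepsilon=O(L^{-2})$. Its per-sample error is at most $-\log(1-\varepsilon)$. That inequality and its consequences therefore cannot prove more than order $L^{-2}$. The true order is $L^{-1}$, since $\Gamma(L)=1/(3\sqrt{2\pi}L)$ for $L\ge1$.

## IV. Examples

### A. Causes with a Valley

Suppose $p$ vanishes on an interior interval of length $\Delta$ containing $x_0$, and is bounded below elsewhere. Then $\Gamma(L)=\Delta J(x_0)/L$ for large $L$.

Suppose instead that $p(x)\sim\kappa|x-x_0|^s$ at an interior point, with $\kappa,s>0$, and that $p$ is bounded below away from $x_0$. Substituting $x-x_0=(J(x_0)/\kappa L)^{1/s}u$ in (2) gives
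$$D_k(p;L)\sim\frac{2s^2}{(s+1)^2}\,\kappa^{-1/s}\Big(\frac{J(x_0)}{L}\Big)^{1+1/s}$$
as $L\to\infty$, uniformly in $k$. In both examples, stacking leaves even the leading constant unchanged.

### B. A Pair That Stacking Reverses

Consider the symmetric trapezoidal density $w$ of height $H$ whose two ramps have total mass $\theta\in(0,1)$. Integration gives
$$\int w^2=H(1-\theta/3),\qquad\int w^3=H^2(1-\theta/2).$$
Choose $H^2=18/(\theta(3-2\theta))$. The Vcd is then $1$, and
$$b:=\Big(\int w^2\Big)^2=\frac{2(3-\theta)^2}{\theta(3-2\theta)} .$$
On $(0,1)$ this function has negative derivative and decreases from $\infty$ to $8$. Hence there is a smooth $\theta(c)$ on $[0,1]$ with $b(c)=10+180c$.

Let $C$ be uniform, let $\phi(c)=(3c-c^2)/2$, and give $N$ the resulting conditional density $w(c,\cdot)$. Since $\mathrm{Vcd}[N|c]p(c)=1$, all EVCD assumptions hold. Appendix I shows that
$$\lim_{\alpha\to0}\alpha^2(A,B,A',B')=\Big(101,\;100,\;\frac{953}{12},\;\frac{940}{12}\Big). \tag{4}$$

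TABLE I. LIMITING SCORE RATIOS FROM (1) AND (4).

| $k$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $S_k'/S_k$ | 1.083 | 0.850 | 0.667 | 0.411 |
| Decision | right | wrong | wrong | wrong |

## V. Conclusion

For a density on $[0,1]$, stacking saves at most a fraction $1/(L+1)$ of the error of $L$-Lipschitz generators. For pairs with Lipschitz mechanisms, the comparison costs a constant factor in $L$. Stacking can also reverse a correct EVCD decision. We do not determine whether $D_k(p;L)=D_1(p;L)$ exactly. The results also leave open possible benefits for optimization, or under other constraints such as depth.

## Appendix I. Proofs of the Main Results

For $C\sim p$, the variable $f_0(C)$ is standard Gaussian, and $\mathbb E[f_0(C)1_{C>x}]=J(x)$. Thus, for Lipschitz $\chi$,
$$\mathbb E[\chi(C)f_0(C)]=\int_0^1\chi'J\,dx. \tag{5}$$

### A. Proof of Lemma 2

We use the entropy formula from Cordero-Erausquin's transport proof of Talagrand's inequality [5]. That proof discards a nonnegative Jacobian term, which was later used for stability estimates [7]. We keep this term, including its singular part, and compare it with Lemma 1.

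*Step 1: lifting the data.* Let $Q=g_\#\gamma_n$, and assume $\mathcal D=\mathrm{KL}(p^{\otimes k}\|Q)$ is finite. Define
$$\nu(dz)=\frac{dp^{\otimes k}}{dQ}(g(z))\,\gamma_n(dz).$$
Then $g_\#\nu=p^{\otimes k}$ and $\mathrm{KL}(\nu\|\gamma_n)=\mathcal D$. In particular, $\nu$ has a finite second moment.

Brenier's theorem [3] gives a gradient $T$ of a convex function with $T_\#\gamma_n=\nu$. Its distributional derivative is a positive semidefinite matrix measure. Let $H$ be the density of the absolutely continuous part. By [11], the Lebesgue densities satisfy $\gamma_n(z)=\nu(T(z))\det H(z)$ almost everywhere. With $T,H$ evaluated at $Z\sim\gamma_n$, it follows that
$$\mathcal D=\mathbb E\Big[\frac{|T|^2-|Z|^2}{2}-\log\det H\Big]\ge\mathbb E\langle Z,T\rangle-n-\mathbb E\log\det H. \tag{6}$$

*Step 2: smoothing.* Let $T_\varepsilon$ be the convolution of $T$ with a standard mollifier of radius $\varepsilon\le1$. Put $H_\varepsilon=\nabla T_\varepsilon\succeq0$. By Lebesgue differentiation, $T_\varepsilon\to T$ and $H_\varepsilon\to H$ almost everywhere. Gaussian integration by parts gives
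$$\mathbb E\operatorname{tr}H_\varepsilon=\mathbb E\langle Z,T_\varepsilon\rangle\longrightarrow\mathbb E\langle Z,T\rangle .$$
For the limit, move the mollifier onto $z\gamma_n(z)$. The integrand is then dominated by a multiple of $|T(z)|(1+|z|)e^{|z|}\gamma_n(z)$, which is integrable because $T\in L^2(\gamma_n)$.

Let $\vartheta(x)=x-1-\log x$ for $x\ge1$, and $\vartheta=0$ on $[0,1]$. The function $x-\vartheta(x)$ is continuous, nonnegative and at least $1+\log x$. Fatou's lemma and (6) yield
$$\limsup_{\varepsilon\to0}\mathbb E\operatorname{tr}\vartheta(H_\varepsilon)\le\mathbb E\langle Z,T\rangle-\mathbb E\operatorname{tr}\big(H-\vartheta(H)\big)\le\mathcal D. \tag{7}$$

*Step 3: applying Lemma 1.* Let $\chi'=\lambda$. Put $X^\varepsilon=g\circ T_\varepsilon$ and $h_\varepsilon=(\chi(X_i^\varepsilon))_{i\le k}$. The map $h_\varepsilon$ is bounded and locally Lipschitz.

Wherever $X^\varepsilon$ is differentiable, $|\nabla X^\varepsilon v|\le L|H_\varepsilon v|$ for all $v$. Thus $\nabla X^\varepsilon=LUH_\varepsilon$ for a matrix $U$ of operator norm at most $1$, and
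$$\nabla h_\varepsilon=L\,\mathrm{diag}\big(\lambda(X_i^\varepsilon)\big)\,UH_\varepsilon .$$
The singular values of any two matrices, in decreasing order, satisfy $\|RR'\|_*\le\sum_i\sigma_i(R)\sigma_i(R')$ [9]. Moreover,
$$ax\le\vartheta(x)-\log(1-a)\qquad(0\le a<1,\ x\ge0).$$
For $x\ge1$, this is $\log y\le y-1$ at $y=(1-a)x$. For $x\le1$, it follows from $a\le-\log(1-a)$. Both terms on the right are nonnegative, so
$$\frac1L\|\nabla h_\varepsilon\|_*\le\operatorname{tr}\vartheta(H_\varepsilon)-\sum_{i=1}^k\log\big(1-\lambda(X_i^\varepsilon)\big). \tag{8}$$

The variables $C_i=g_i(T(Z))$ are independent with density $p$. Hence $G=(f_0(C_i))_{i\le k}$ is standard Gaussian, and Lemma 1 gives $\mathbb E\langle h_\varepsilon(Z),G\rangle\le\mathbb E\|\nabla h_\varepsilon(Z)\|_*$.

Now let $\varepsilon\to0$. We have $X_i^\varepsilon(Z)\to C_i$ almost surely, and both $\chi$ and $\log(1-\lambda)$ are bounded and continuous. Equations (5), (7) and (8) give
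$$\frac kL\int\lambda J\le\mathcal D-k\int p\log(1-\lambda).\qquad\square$$

### B. Proof of Theorem 1

Set $\lambda_*=0$ where $J=0$. By bounded almost everywhere approximation, (3) holds for $\lambda=\min(\lambda_*,1-\delta)$ on $[0,1]$. As $\delta\downarrow0$, its nonnegative integrand increases to that of (2). This proves the lower bound, and shows that
$$\Gamma(L)=\int\Big(\frac{\lambda_*J}{L}+p\log(1-\lambda_*)\Big)=\frac1L\int J\big(\lambda_*+(1-\lambda_*)\log(1-\lambda_*)\big)\ge\frac1{2L}\int J\lambda_*^2. \tag{9}$$

For the upper bound, use Algorithm 1. The map $f$ is locally absolutely continuous, with $f'=\max(p/J,1/L)$, and maps $\{0<F<1\}$ onto $\mathbb R$. Hence $g_1$ is $L$-Lipschitz, and its model density is $q=\Phi'(f)f'$.

Since $p=\Phi'(f_0)f_0'$ and $f_0'/f'=1-\lambda_*$, equations (5) and (9) give
$$\mathrm{KL}(p\|q)=\mathbb E\Big[\Big(f_0r+\frac{r^2}2+\log(1-\lambda_*)\Big)(C)\Big]=\Gamma(L)+\frac12\operatorname{Var}r(C).$$

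Up to a constant, $r(C)=\int_0^1r'(x)1_{C>x}\,dx$. The inequalities of Minkowski and Cauchy–Schwarz give
$$\operatorname{Var}r(C)\le\Big(\int_0^1r'\sqrt{F(1-F)}\Big)^2\le\frac1{L^2}\int_0^1\lambda_*^2F(1-F).$$
The function $I=\Phi'\circ\Phi^{-1}$ satisfies $I''=-1/I\le-\sqrt{2\pi}<-2$. So $I(u)-u(1-u)$ is concave and vanishes at $0$ and $1$, which implies $F(1-F)\le J$. By (9), $\frac12\operatorname{Var}r(C)\le\Gamma(L)/L$. $\square$

### C. Proof of Corollary 1

Projecting a generator onto its $k$ cause coordinates increases neither its Lipschitz constant nor the divergence. Theorem 1 then gives the lower bound.

For $L\ge1$, the pair generator in Algorithm 1 is $\Lambda L$-Lipschitz. It has the correct conditional law of $E$ given $C$, so its divergence equals $\mathrm{KL}(p\|q)$. $\square$

### D. Proof of Theorem 2

We first prove (4) for the model of Section IV-B. Rescaling $E$ to $[0,1]$ multiplies $A,B$ by $1+O(\alpha)$ and leaves $A',B'$ unchanged, so we omit it. Then $\alpha^2B=\int b=100$ and $\alpha^2A=\int(b+1)=101$.

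For $\alpha\le1$ and $t\in[0,1/\alpha]$, put $q_e(t)=w\big(\alpha t,(e-\phi(\alpha t))/\alpha\big)$. The density of $E$ is $\int q_e$. A change of variables gives
$$\alpha^2A'=\int\frac{\int q_e^3}{(\int q_e)^2}\,de,\qquad\alpha^2B'=\int\frac{(\int q_e^2)^2}{(\int q_e)^3}\,de ,$$
where the integrands are zero if $q_e=0$.

The function $w$ is bounded and jointly Lipschitz. Hence there is a $K$, independent of $e$ and $\alpha$, such that $q_e$ is $K$-Lipschitz and at most $K/2$. The triangle below its maximum shows that $\int q_e\ge(\max q_e)^2/(2K)$. So the first integrand is at most $2K$. By Cauchy–Schwarz, the second is at most the first. Both vanish outside a fixed bounded interval, and they tend to zero for $e\notin[0,1]$.

Fix $e=\phi(c)$ with $0<c<1$. Then $q_e(c/\alpha+t)\to w(c,-\phi'(c)t)$. The supports in $t$ are uniformly bounded, because $\phi'\ge1/2$. The two integrands therefore tend to $\phi'(c)(b(c)+1)$ and $\phi'(c)b(c)$. By dominated convergence,
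$$\alpha^2B'\to\int_0^1\phi'^2b\,dc=\frac{940}{12},\qquad\alpha^2(A'-B')\to\int_0^1\phi'^2dc=\frac{13}{12}.$$
This proves (4).

For small $\alpha$, it follows that $1<S_1'/S_1<1.1$ and $A'/B<0.8$. By (1) and the mean value theorem, for every $k\ge2$,
$$\frac{S_k'}{S_k}\le\frac{S_1'}{S_1}\Big(\frac{A'}B\Big)^{k-1}<0.88 .$$
This proves (a).

For (b), $S_k$ is the integral of $kx^{k-1}$ over an interval of length $S_1$ ending at $A$, and likewise for $S_k'$. If $A'\ge A$, the second interval is longer and ends no earlier, so $S_k'>S_k$. If $A'<A$, then $S_k'\le A'^k<S_1A^{k-1}\le S_k$ for large $k$. $\square$

## Appendix II. Proof of Lemma 1

The argument uses concavity of an assignment value in the Gram matrix, an idea from the multi-bubble papers [19, 20]. It then applies semigroup interpolation in the manner of [1, 18].

*Step 1: finite laws.* Let $c_0=0,c_1,\dots,c_d\in\mathbb R^d$ be affinely independent points with positive probabilities $v_0,\dots,v_d$. Write $v=(v_1,\dots,v_d)$. Let $c$ be the matrix with rows $c_1,\dots,c_d$, and put $\Sigma=cc^\top$. Kantorovich duality expresses $M$ for this law as
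$$M(v,\Sigma)=\min_{\psi:\,\psi_0=0}\Big\{W(\psi,c)-\sum_sv_s\psi_s\Big\},\qquad W(\psi,c)=\mathbb E\max_s\big(\langle c_s,G\rangle+\psi_s\big).$$
The function $W$ is smooth, being a nondegenerate Gaussian convolution.

Let $\Omega_{st}$ be the facet on which both $s$ and $t$ attain the maximum. Let $\omega_{st}$ be its Gaussian surface measure divided by $|c_s-c_t|$. Its mass $\ell_{st}$ is positive, by affine independence. The second derivative of $W$ in a direction $(\eta,a)$, with $\eta_0=0$ and $a_0=0$, is
$$\sum_{s<t}\int\big(\langle a_s-a_t,x\rangle+\eta_s-\eta_t\big)^2d\omega_{st}(x).$$
In particular, $K=\nabla_\psi^2W$ satisfies $\eta^\top K\eta=\sum_{s<t}\ell_{st}(\eta_s-\eta_t)^2$ and is positive definite.

The minimizing $\psi$ is therefore smooth in $(v,c)$. Legendre duality and the heat equation give, at the minimizer,
$$\nabla_v^2M=-K^{-1},\qquad\nabla_\Sigma M=\tfrac12K .$$
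Since $M$ is homogeneous of degree $\frac12$ in $\Sigma$, we also have $M=\operatorname{tr}(K\Sigma)$.

*Step 2: concavity in $\Sigma$.* Along $c+\varepsilon a$, the Gram matrix is $\Sigma+\varepsilon S+\varepsilon^2aa^\top$, where $S=ca^\top+ac^\top$. Differentiating twice gives
$$\nabla_\Sigma^2M[S,S]=\min_\eta\sum_{s<t}\int\big(\langle a_s-a_t,x\rangle+\eta_s-\eta_t\big)^2d\omega_{st}-\sum_{s<t}\ell_{st}|a_s-a_t|^2. \tag{10}$$

We claim that $\operatorname{Var}\langle u,x\rangle<|u|^2$ under $\omega_{st}/\ell_{st}$ for every $u\ne0$. It suffices to treat a unit vector parallel to the facet. The density of $\langle u,x\rangle$ is proportional to $\Phi'(y)\rho(y)$, where $\rho(y)$ is the Gaussian measure of a slice of $\Omega_{st}$. This function is bounded, and log-concave by Prékopa's theorem [12].

Such a law is the image of $\gamma_1$ under an increasing $1$-Lipschitz map [4]. Its variance is thus at most $1$, with equality only if that map is a translation. In that case $\rho$ is a bounded exponential, hence a positive constant. Every slice would then meet a fixed ball, and the closed convex set $\Omega_{st}$ would contain a line. The direction of that line would be orthogonal to all differences of the $c_j$, which is impossible. This proves the claim.

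Let $\bar x_{st}$ be the barycenter of $\omega_{st}$. Call $a$ *balanced* if some $\eta$ satisfies
$$\langle a_s-a_t,\bar x_{st}\rangle+\eta_s-\eta_t=0\quad\text{for all }s<t.$$
This imposes at most $\binom{d+1}2-d$ linear conditions on $a\in\mathbb R^{d\times d}$. Balanced matrices thus form a space of dimension at least $\binom{d+1}2$.

By the claim, (10) is negative for every nonzero balanced $a$. So $a\mapsto S$ is injective on this space, and by dimension it is onto the symmetric matrices. Hence $M$ is concave in $\Sigma$, and by continuity it is concave on the whole positive semidefinite cone.

*Step 3: a moment bound.* Couple a label of law $v$ with $\xi\sim\gamma_n$ in any way. Let $R$ have rows $\mathbb E[\xi1_{\text{label}=s}]$ for $1\le s\le d$. For every $a\in\mathbb R^{d\times n}$, the definition of $M$ and concavity give
$$\operatorname{tr}(a^\top R)\le M(v,aa^\top)\le\tfrac12M(v,\Sigma)+\tfrac12\operatorname{tr}(a^\top Ka).$$
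Taking $a=K^{-1}R$ yields
$$\operatorname{tr}(R^\top K^{-1}R)\le M(v,\Sigma). \tag{11}$$

*Step 4: interpolation.* Suppose $h$ takes the values $c_s$, each with positive probability. Put $\tau=1-e^{-2t}$. Let $v_t(z)$ be the probability vector of $h(e^{-t}z+\sqrt\tau\xi)$, and set $u_t(z)=M(v_t(z),\Sigma)$.

With $\mathcal L=\Delta-z\cdot\nabla$, we have $\partial_tv_t=\mathcal Lv_t$. Also $\nabla v_t=(e^{2t}-1)^{-1/2}R$, where $R$ is the moment matrix of this local coupling. By (11),
$$(\partial_t-\mathcal L)u_t=\operatorname{tr}(\nabla v_t^\top K^{-1}\nabla v_t)\le\frac{u_t}{e^{2t}-1}.$$
Thus $u_t/\sqrt\tau$ is a smooth subsolution of $\partial_t-\mathcal L$, bounded away from $t=0$. By Itô's formula, its Gaussian mean is nonincreasing. Comparing with $t\to\infty$ gives
$$M(h(Z))\le\frac1{\sqrt\tau}\int M\big(h(e^{-t}z+\sqrt\tau\xi)\big)\,\gamma_n(dz). \tag{12}$$

*Step 5: limits.* The functional $M$ is invariant under affine isometric embeddings, and $|M(X)-M(X')|\le\sqrt m\,\|X-X'\|_{L^2}$ in $\mathbb R^m$. Any finite set of values can be made affinely independent by an arbitrarily small perturbation in a fixed larger space. So (12) holds for all finite-valued $h$, and by uniform approximation for all bounded measurable $h$.

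Let $h$ be bounded and Lipschitz. At each point $z$ of differentiability, as $t\to0$,
$$\frac{h(e^{-t}z+\sqrt\tau\xi)-h(z)}{\sqrt\tau}\longrightarrow\nabla h(z)\xi\quad\text{in }L^2 .$$
The singular value decomposition and Cauchy–Schwarz give $M(\nabla h(z)\xi)\le\|\nabla h(z)\|_*$. The integrand of (12), divided by $\sqrt\tau$, is at most $\sqrt{mn}\operatorname{Lip}(h)$. Dominated convergence proves the lemma for such $h$.

For bounded, locally Lipschitz $h$, multiply by cutoffs $0\le\zeta_j\le1$ of compact support with $\zeta_j\to1$ and $\sup|\nabla\zeta_j|\to0$. Then pass to the limit. $\square$
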